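\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1:}}

\begin{document}
\title[Null controllers on nonconvex polygons]{Null Controllers of Structurally Damped Plates on Nonconvex Polygons: Failure of the Standard Schemes and a One-Node Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the null controllability of a hinged, structurally damped plate on a Lipschitz polygon with reentrant corners, and its fully discrete approximation by linear finite elements (FEM) on quasi-uniform meshes and by five-point finite differences (FDM). We show that the controllers given by Triggiani's formula converge, but that their limit brings the plate to rest only for initial states in a closed subspace of infinite codimension. Both schemes are repaired by setting the displacement to zero at one node near each reentrant corner. On a Delaunay mesh any interior neighbor of the corner will do. For $T\le1$ and $m\ge2$ backward Euler steps, the resulting explicit controllers drive the discrete state exactly to zero and approximate a null controller of the plate within $O(T^{-3/2}(h^{1-\pi/\alpha}+1/m))$, where $\alpha$ is the smallest reentrant angle. The power of $h$ is optimal for piecewise linear controls on these meshes. Finally, we prove that the plate is null controllable from any set of positive measure at cost $e^{C/T}$, and that the repaired FEM scheme, with a penalized terminal condition, recovers the minimal norm control.
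\end{abstract}
\maketitle

\section{\textbf{Introduction}}

Structural damping turns the equation of a thin plate into a parabolic-like system \cite{CT}, for which the natural steering problem is null controllability. For controls acting on the whole plate this problem was solved in \cite{LT}, and the minimal energy was shown in \cite{AL,Tr} to blow up like $T^{-3/2}$ as $T\to0$. Localized controls were treated in \cite{AC,Mi}; see \cite{AE,AEI} for recent developments. The proof in \cite{Tr} rests on an explicit formula for a null controller, which lends itself to computation. It was applied to semidiscrete finite elements in \cite{AGH}. Geredeli, Givens and Zytoon \cite{GGZ} extended the analysis to finite differences, and implemented fully discrete versions of both methods.

These works treat the elastic operator as the square of a second order operator. For the hinged plate this is the Dirichlet Laplacian $A$. In \cite{GGZ} the problem is posed on a Lipschitz polygon, with displacements in $H^2\cap H_0^1$, and this space is identified with $D(A)$. The identification is correct on convex polygons, including the square used in the experiments there. It fails in the presence of a reentrant corner.

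For static loads the consequence is known as the Sapondzhyan paradox: two successive Poisson solves need not give the deflection of the plate \cite{GSS,NS,ZZ}. The remedy developed in \cite{LYZ,ZLYY} inserts the explicit corner singularities into the method and solves additional Poisson problems.

This leads to a question that, to our knowledge, has not been asked: \emph{do the computed null controllers stop a nonconvex plate, and if not, what is the smallest change in the schemes that makes them do so?} Our results are as follows.\smallskip

\textbf{(i) Failure of the standard schemes:} The FEM and FDM controllers obey the bound $T^{-3/2}$ and converge, so the computation gives no warning. However, their limit steers the plate to rest only for data in a closed subspace of infinite codimension, which we identify. It fails for every nonzero datum with nonnegative displacement and velocity (Theorems \ref{thm:fail} and \ref{thm:conv}).\smallskip

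\textbf{(ii) A one-node remedy:} On quasi-uniform meshes it suffices to delete one suitable degree of freedom near each reentrant corner (Theorem \ref{thm:pin}). No singular function or additional boundary value problem enters the scheme, and on a Delaunay mesh even the size of the angle is not used. The controllers then converge to a null controller of the plate at the best rate in $h$ that the finite element space allows (Theorem \ref{thm:conv}). The remedy appears to be new for the static problem as well. Its closest relative known to us is the energy correction of \cite{ERW}, where a tuned local change of the stiffness matrix improves an already convergent Poisson solver.\smallskip

\textbf{(iii) Localized and minimal norm controls:} The plate itself is null controllable from any set of positive measure, at cost $e^{C/T}$ for $T\le1$ (Theorem \ref{thm:loc}). Its elastic and damping operators no longer have a common eigenbasis, so the spectral arguments of \cite{AC,Mi} do not apply. Penalized FEM controls converge to the minimal norm control when the nodes are deleted. Otherwise they converge to a control that fails for an open dense set of data (Theorem \ref{thm:hum}).\medskip

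\textbf{Plan of the Paper.} The model and Triggiani's formula are recalled below. Section 2 describes the corner singularities, the schemes and their semigroups. Section 3 proves the failure result, Section 4 analyzes the remedy, and Section 5 gives the fully discrete algorithm with its error estimates. Section 6 treats localized controls. We close with a conclusion and a test problem.\medskip

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2=L^2(\Omega)$ or of $\cH=L^2\times L^2$, and $\|\cdot\|_T$ for the norm of $L^2(0,T;L^2)$. Unless stated otherwise, constants $C,c>0$ are independent of the data, of $T$ and of the discretization parameters.

Throughout, $\Omega\subset\mathbb R^2$ is a bounded connected Lipschitz polygon with boundary $\Gamma$. It has $J\ge1$ reentrant vertices $O_i$, with angles $\alpha_i\in(\pi,2\pi)$. We put
\[
\nu_i=\pi/\alpha_i\in(\tfrac12,1),\qquad \beta=1-\max_i\nu_i .
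\]
For a fixed $\rho>0$ we consider
\[
\omega_{tt}+\Delta^2\omega-\rho\Delta\omega_t=u\ \text{ in }\Omega,\qquad
\omega=\Delta\omega=0\ \text{ on }\Gamma,\qquad
[\omega(0),\omega_t(0)]=[\omega_0,\omega_1].
\]
Let $V=H^2\cap H_0^1$, let $A=-\Delta$ with $D(A)=\{y\in H_0^1:\Delta y\in L^2\}$, and let $G=A^{-1}$. By \emph{the plate} we mean the finite energy problem: $\omega\in C([0,T];V)\cap C^1([0,T];L^2)$ and
\begin{equation}\label{weak}
\frac d{dt}(\omega_t,\phi)+(A\omega+\rho\omega_t,A\phi)=(u,\phi)\qquad\forall\phi\in V.
\end{equation}
By \emph{the split system} we mean the same problem with $D(A)$ in place of $V$, that is, $\omega_{tt}+A^2\omega+\rho A\omega_t=u$. In both cases the state is $Y=[v,w]=[A\omega,\omega_t]$. It lies in $X=AV\times L^2$ for the plate and in $\cH$ for the split system. Both states satisfy
\begin{equation}\label{dist}
Y'=-M\Delta Y+[0,u]\quad\text{in }\mathcal D'(\Omega),\qquad
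M=\begin{bmatrix}0&1\\-1&-\rho\end{bmatrix}.
\end{equation}

Let $\bar\omega$ be the uncontrolled solution of either system, with state $\bar Y=[\bar v,\bar w]$ and $\bar Y(0)=Y_0$. When the Kalman matrix is inverted, the formula used in \cite{AGH,GGZ,Tr} becomes
\begin{equation}\label{recipe}
u=-f_T\,(\rho\bar v+2\bar w)-f_T'\,\bar\omega,\qquad f_T(t)=\frac{6t(T-t)}{T^3}.
\end{equation}
Substitution in \eqref{weak} shows that the controlled solution of the same system is $\chi\bar\omega$, where $\chi(t)=1-\int_0^tf_T$. Hence \eqref{recipe} is a null controller for that system. We denote it by $u_T$ for the plate and by $\tilde u_T$ for the split system.

\section{\textbf{Preliminaries}}

\subsection{Corner singularities}
Let $(r,\theta)$, $0<\theta<\alpha_i$, be polar coordinates at $O_i$. Let $\zeta_i$ be radial cutoffs, equal to $1$ near $O_i$, with small disjoint supports, and put $s_i=\zeta_ir^{\nu_i}\sin\nu_i\theta$. We use the following facts from \cite[Chapter 2]{Gr}. On $V$ the norm $\|A\cdot\|$ is equivalent to the $H^2$ norm. There are harmonic functions $\psi_i\in L^2$ with
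\begin{equation}\label{dual}
\psi_i-\pi^{-1}\zeta_ir^{-\nu_i}\sin\nu_i\theta\in D(A)
\end{equation}
such that, for every $F\in L^2$,
\begin{equation}\label{dec}
GF=z+\sum_{i=1}^J(F,\psi_i)s_i,\qquad z\in V,\quad\|z\|_{H^2}\le C\|F\|.
\end{equation}
Let $\cN$ be the span of the $\psi_i$, let $N$ be the orthogonal projection onto $\cN$, and let $P=I-N$. Then $\dim\cN=J$, $AV=\cN^\perp$ and $\cN\cap D(A)=\{0\}$.

\subsection{The FEM and FDM schemes}
We use a shape-regular, quasi-uniform family of triangulations of $\Omega$. The largest diameter $h$ is always assumed sufficiently small. Let $V_h\subset H_0^1$ be the space of continuous piecewise linear functions. Denote by $I_h$, $R_h$ and $Q_h$ the nodal interpolant, the Ritz projection and the $L^2$ projection.

The inner product $(\cdot,\cdot)_h$ on $V_h$ is either the exact one (FEM) or the one given by the vertex quadrature rule. Its norm is uniformly equivalent to $\|\cdot\|$, and
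\begin{equation}\label{lump}
|(y,\phi)_h-(y,\phi)|\le Ch\|y\|\,\|\nabla\phi\|\qquad(y,\phi\in V_h).
\end{equation}
Define $A_h$ by $(A_hy,\phi)_h=(\nabla y,\nabla\phi)$, and set $G_h=A_h^{-1}Q_h$. If $\Omega$ is a union of grid squares, cut by parallel diagonals, the vertex rule makes $A_h$ the five-point matrix. Thus the FDM is included.

We have the standard estimate $\|\nabla(s_i-I_hs_i)\|\le Ch^{\nu_i}$. Since $\nu_i>1/2$, it follows from \eqref{dec}, duality and \eqref{lump} that, for $y\in D(A)$,
\begin{equation}\label{ritz}
\|y-R_hy\|+h^{1/2}\|\nabla(y-R_hy)\|\le Ch\|Ay\|,\qquad\|G_h-G\|\le Ch.
\end{equation}

Let $W_h\subset V_h$ be a subspace, $\tau=T/m$ and $t_j=j\tau$. The scheme seeks $\omega^j,w^j\in W_h$ and $v^j=A_h\omega^j$ such that
\begin{equation}\label{scheme}
\begin{gathered}
\omega^j-\omega^{j-1}=\tau w^j,\\
\tau^{-1}(w^j-w^{j-1},\phi)_h+(\nabla v^j+\rho\nabla w^j,\nabla\phi)=(u^j,\phi)_h\qquad\forall\phi\in W_h.
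\end{gathered}
\end{equation}
Its state is $Y^j=[v^j,w^j]$, and $Y^0=\Pi_hY_0$. Here $\Pi_h$ applies $Q_h$ to both components and then projects $(\cdot,\cdot)_h$-orthogonally onto $A_hW_h\times W_h$.

The choice $W_h=V_h$ gives the \emph{standard schemes} of \cite{GGZ}. The \emph{pinned schemes} are given by
\[
W_h=\{\phi\in V_h:\ \phi(p_1)=\dots=\phi(p_J)=0\},
\]
where $p_i$ is an interior node with $|p_i-O_i|\le Lh$, and $L\ge1$ is fixed. For pinned schemes we always assume one of the following.\smallskip

\noindent\textbf{(P1)} The meshes are Delaunay: the two angles opposite each interior edge add up to at most $\pi$. The nodes $p_i$ are then arbitrary. This covers the FDM.

\noindent\textbf{(P2)} The node $p_i$ is within distance $h$ of the point of the interior bisector at distance $(L-1)h$ from $O_i$. Here $L\ge L_0$, where $L_0$ depends only on $\Omega$ and the mesh constants and is fixed in the proof of Theorem \ref{thm:pin}.

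\subsection{The semigroups}
Let $W$ be one of $V$, $D(A)$ and $W_h$. In the last case read $A_h$ and $(\cdot,\cdot)_h$ for $A$ and $(\cdot,\cdot)$. Let $\overline W$ be the closure of $W$ in $L^2$. On $AW\times\overline W$ define $\cA[v,w]=[Aw,z]$ whenever $w\in W$, $z\in\overline W$ and
\[
(z,\phi)=-(v+\rho w,A\phi)\qquad\forall\phi\in W.
\]
Then $\operatorname{Re}(\cA Y,Y)=-\rho\|\nabla w\|^2$, and $\cA$ has a bounded inverse. For the plate, with $\Pi=\operatorname{diag}(P,I)$, the operator $\cT=\cA^{-1}\Pi$ on $\cH$ is
\begin{equation}\label{inv}
\cT[F_1,F_2]=[-PG(F_2+\rho PF_1),\ GPF_1].
\end{equation}
For the split system the same formula with $P=I$ gives an operator $\tilde\cT$. In the discrete case we write $\cA_h$. Then $\cT_h=\cA_h^{-1}\Pi_h$ is given by \eqref{inv} with $G_h$ and $P_h=I-N_h$, where $N_h$ is $Q_h$ followed by the $(\cdot,\cdot)_h$-orthogonal projection onto the complement of $A_hW_h$ in $V_h$.

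By the Lumer--Phillips theorem these operators generate contraction semigroups $S$, $\tilde S$ and $S_h$. Integrating \eqref{weak} in time shows that its solutions are the mild solutions. By \eqref{inv}, the adjoints of $S$ and $\tilde S$ are obtained by conjugating with $\operatorname{diag}(-1,1)$.

Analyticity of structurally damped systems is due to \cite{CT}. We give a proof that is uniform in $h$.

\begin{lemma}\label{lem:an}
There are $C,\theta_0>0$ such that, in all the cases above, $\|(z-\cA)^{-1}\|\le C/|z|$ for $|\arg z|\le\pi/2+\theta_0$.
\end{lemma}

\begin{proof}
For $w\in W$ and $\delta>0$ there is $\phi\in W$ with
\begin{equation}\label{jack}
\|w-\phi\|+\delta^2\|A\phi\|\le C\delta\|\nabla w\|.
\end{equation}
Indeed, cut $w$ off within distance $2\delta$ of $\Gamma$ and mollify at scale $\delta$. By Hardy's inequality the result $\phi_0$ satisfies $\|w-\phi_0\|+\delta^2\|\nabla^2\phi_0\|\le C\delta\|\nabla w\|$, and it vanishes within distance $\delta$ of $\Gamma$. This settles the continuous cases. In the discrete case with $\delta\ge Lh$, take $\phi=I_h\phi_0\in W_h$. The interpolation and inverse estimates give $\|\phi-\phi_0\|+h^2\|A_h\phi\|\le Ch^2\|\nabla^2\phi_0\|$. If $\delta<Lh$, take $\phi=w$ and use the inverse estimate.

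Since the semigroups are contractions, it suffices to prove $|\xi|\|Y\|\le C\|(i\xi-\cA)Y\|$ for real $\xi\neq0$. Let $\|Y\|=1$, $(i\xi-\cA)Y=F$ and $\|F\|=\kappa|\xi|$, where we may assume $\kappa\le1$. Then $\rho\|\nabla w\|^2\le\kappa|\xi|$, and
\[
i\xi v-Aw=F_1,\qquad i\xi(w,\phi)+(v+\rho w,A\phi)=(F_2,\phi)\quad\forall\phi\in W.
\]
Choose $\phi$ from \eqref{jack} with $\delta=|\xi|^{-1/2}$. Then $\|w-\phi\|+|\xi|^{-1}\|A\phi\|\le C\sqrt\kappa$, so the second equation gives $\|w\|^2\le C\sqrt\kappa$. Next, test the equations with $v$ and $w$ and subtract the imaginary parts. This gives $|\|v\|^2-\|w\|^2|\le\kappa$. Hence $1\le C\sqrt\kappa$.
\end{proof}

We record a consequence for the uncontrolled plate. For $t>0$ we have $\bar Y=\cT\bar Y'$, so
\begin{equation}\label{gamma}
\bar v(t)-\sum_i\gamma_i(t)\psi_i\in D(A),\qquad\text{where }\ \sum_i\gamma_i\psi_i=NG(\bar w'+\rho\bar v').
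\end{equation}
\emph{Each $\gamma_i(t)$ is a nonzero bounded linear functional of $Y_0\in X$.} Indeed, $NG$ maps onto $\cN$, and $\cA S(t)$ has dense range because its adjoint is injective by analyticity.

\section{\textbf{Failure of the Limiting Controller}}

We will see in Section 5 that the standard schemes compute $\tilde u_T$. We first determine what this control does to the plate. Let $\mathcal Z$ be the set of $Y_0=[A\omega_0,\omega_1]\in X$ for which the uncontrolled solution of the split system stays in $H^2$ for all $t\ge0$.

\begin{theorem}\label{thm:fail}
Let $T>0$ and $Y_0\in X$. The control $\tilde u_T$ steers the plate from $Y_0$ to zero at time $T$ if and only if $Y_0\in\mathcal Z$. Moreover:
\begin{enumerate}
\item[(a)] $\mathcal Z$ is a closed subspace of infinite codimension in $X$.
\item[(b)] $\mathcal Z$ contains no nonzero datum with $\omega_0\ge0$ and $\omega_1\ge0$.
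\item[(c)] For $\rho$ outside a countable subset of $(2,\infty)$, $Y_0\in\mathcal Z$ if and only if $\omega_0$ and $\omega_1$ lie in the $L^2$-closed span of those eigenfunctions of $A$ that belong to $H^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof bars refer to the split system.

\step1 If $Y_0\in\mathcal Z$, then $\chi\bar\omega$ takes values in $V$. Since $V\subset D(A)$, it solves \eqref{weak}, and the plate comes to rest.

For the converse, use \eqref{recipe} for all $t\ge0$. The state of the plate is
\[
Y(t)=S(t)Y_0+t\int_0^1S((1-s)t)[0,\tilde u_T(st)]\,ds.
\]
By Lemma \ref{lem:an} it is holomorphic in a sector around $(0,\infty)$. So is $Z=Y-[\chi\bar v,(\chi\bar\omega)_t]$, and $Z'=-M\Delta Z$ by \eqref{dist}. If $Y(T)=0$, then $Z(T)=0$, and therefore $Z^{(k)}(T)=(-M\Delta)^kZ(T)=0$ in $\mathcal D'(\Omega)$ for every $k$. Hence $Z\equiv0$. Since $\chi>0$ on $[0,T)$, we get $\bar v(t)\perp\cN$ there, and by analyticity for all $t$. Thus $Y_0\in\mathcal Z$.

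\step2 The space $\mathcal Z$ is defined by the closed conditions $(\bar v(t),\psi)=0$ for $t\ge0$ and $\psi\in\cN$. Let $E_\lambda$ be the eigenprojections of $A$. The Laplace transform of $(\bar v(t),\psi)$ is
\begin{equation}\label{lap}
\sum_\lambda\frac{(z+\rho\lambda)a_\lambda+\lambda b_\lambda}{z^2+\rho\lambda z+\lambda^2},\qquad
a_\lambda=\lambda(E_\lambda\omega_0,\psi),\quad b_\lambda=(E_\lambda\omega_1,\psi).
\end{equation}
The coefficients are summable, so this function is meromorphic in $\mathbb C$. The denominators vanish at $-\lambda\eta^{\pm1}$, where $\eta+\eta^{-1}=\rho$ and $|\eta|\le1$.

Two denominators share a zero only if $\rho>2$ and $\eta^2$ is a ratio of eigenvalues. Outside this countable set of $\rho$, \eqref{lap} vanishes identically exactly when all $a_\lambda,b_\lambda$ vanish. An eigenfunction is orthogonal to $\cN$ exactly when it lies in $H^2$, so (c) follows.

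Since $\psi_1\notin D(A)$, we have $E_\lambda\psi_1\ne0$ for infinitely many $\lambda$. For $\psi=\psi_1$ the corresponding data $[0,E_\lambda\psi_1]$ give linearly independent functions \eqref{lap}. This proves (a).

\step3 Let $e_1>0$ be the first eigenfunction, with eigenvalue $\lambda_1$. Hopf's lemma and the maximum principle give $e_1\ge cr^{\nu_1}\sin\nu_1\theta$ near $O_1$. Functions in $H^2$ are H\"older continuous with every exponent less than $1$, so $e_1\notin H^2$. Hence $(e_1,\psi)>0$ for some $\psi\in\cN$.

For data as in (b), $a_{\lambda_1}$ and $b_{\lambda_1}$ are then nonnegative and not both zero. At $z=-\lambda_1\eta$ only the first denominator vanishes. The numerator there is $\lambda_1(\eta^{-1}a_{\lambda_1}+b_{\lambda_1})$, which has positive real part. So \eqref{lap} has a pole, and $Y_0\notin\mathcal Z$.
\end{proof}

\section{\textbf{The Pinned Approximation Scheme}}

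The reason for pinning is a difference of scales. At distance $h$ from $O_i$, a function in $V$ is $O(h)$, whereas $s_i$ has size $h^{\nu_i}\gg h$. A constraint imposed there therefore removes the singular function and has little effect on $V$.

For an interior node $q$, define the discrete Green function $g_q\in V_h$ by $(\nabla g_q,\nabla\phi)=\phi(q)$ for all $\phi\in V_h$.

\begin{theorem}\label{thm:pin}
Assume \textup{(P1)} or \textup{(P2)}. There are numbers $\kappa_i$ with
\begin{equation}\label{green}
\|g_{p_i}-\kappa_i\psi_i\|\le Ch,\qquad|\kappa_i|\ge ch^{\nu_i}.
\end{equation}
Consequently the pinned schemes satisfy $\|\cT_h-\cT\|\le Ch^\beta$. The standard schemes, for which neither assumption is needed, satisfy $\|\cT_h-\tilde\cT\|\le Ch$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{ritz} and \eqref{inv}. For the others, fix $i$ and write $\nu=\nu_i$. Let $q$ be an interior node with $|q-O_i|\le\Lambda h$, where $\Lambda\ge1$ is fixed. The segment from $O_i$ to $q$ meets at most $C\Lambda$ triangles. Integrating along it and using Cauchy--Schwarz, we obtain
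\begin{equation}\label{point}
|\phi(q)|\le C\sqrt\Lambda\,\|\nabla\phi\|_{L^2(r<(\Lambda+1)h)}\qquad(\phi\in V_h),
\end{equation}
with $C$ independent of $\Lambda$.

\step1 We claim that
\begin{equation}\label{green2}
\|g_q-(R_hs_i)(q)\,\psi_i\|\le C_\Lambda h.
\end{equation}
Since $(g_q,F)=(R_hGF)(q)$, by \eqref{dec} it suffices to prove
\[
|(R_hz)(q)|\le C_\Lambda h\|z\|_{H^2}\quad(z\in V),\qquad|(R_hs_k)(q)|\le C_\Lambda h\quad(k\ne i).
\]

The derivative of $z$ in the direction of either side at $O_i$ is an $H^1$ function that vanishes on that side. The two directions are independent. Poincar\'e's inequality on circular arcs therefore bounds the $L^2$ norm of $r^{-1}\nabla z$ near $O_i$ by $C\|z\|_{H^2}$. Together with $\|\nabla(z-R_hz)\|\le Ch\|z\|_{H^2}$ and \eqref{point}, this gives the first estimate.

For the second we use the usual local energy argument. Put $e=R_hs_k-s_k$. This function is affine on each triangle that meets $\operatorname{supp}\zeta_i$, so $\|\nabla(\zeta_i^2e-I_h(\zeta_i^2e))\|\le Ch\|e\|_{H^1}$. Galerkin orthogonality and \eqref{ritz} yield
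\[
\|\nabla(\zeta_ie)\|^2=(\nabla e,\nabla(\zeta_i^2e))+\|e\nabla\zeta_i\|^2\le Ch\|e\|_{H^1}^2+C\|e\|^2\le Ch^2.
\]
Near $O_i$ we have $\zeta_ie=R_hs_k$, so \eqref{point} completes the proof of \eqref{green2}.

\step2 Set $\kappa_i=(R_hs_i)(p_i)$. Applying \eqref{point} to $R_hs_i-I_hs_i$ gives
\begin{equation}\label{low}
(R_hs_i)(q)\ge s_i(q)-C\sqrt\Lambda\,h^\nu.
\end{equation}
Under (P2) we have $s_i(p_i)\ge c(Lh)^\nu$, with $c$ independent of large $L$. Since $\nu>1/2$, we can fix $L_0$ so that $\kappa_i\ge h^\nu$ for $L\ge L_0$.

\step3 Assume (P1). Let $\varphi_p$ be the nodal basis functions. For an interior node $p$ and a neighbor $q$, put $a_{pq}=-(\nabla\varphi_p,\nabla\varphi_q)\ge0$. Then $\sum_qa_{pq}=\|\nabla\varphi_p\|^2\le C$.

The circumcenters of the triangles around $p$ are the vertices of a convex polygon. Its side dual to $pq$ lies on the perpendicular bisector of $pq$, has outward normal in the direction $q-p$, and has length $a_{pq}|q-p|$. In particular the polygon contains a disc of radius $ch$. For any unit vector $\mathbf n$, its width perpendicular to $\mathbf n$ is therefore
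\[
\sum_qa_{pq}\big((q-p)\cdot\mathbf n\big)_+\ge ch.
\]
Hence $p$ has a neighbor $q$ with
\begin{equation}\label{move}
a_{pq}\ge c,\qquad(q-p)\cdot\mathbf n\ge ch.
\end{equation}
For every interior node $x$, the discrete maximum principle gives $g_x\ge0$, and we have $\sum_qa_{pq}(g_x(p)-g_x(q))\ge0$. If the node $q$ in \eqref{move} is interior, the symmetry $g_x(p)=g_p(x)$ now gives $g_p\ge cg_q\ge0$.

Exchanging the two sides at $O_i$ if necessary, we may assume that $p_i$ lies in the half-plane $0<\theta<\pi$. Let $\mathbf n$ be its inner normal, and apply \eqref{move} $n\ge L$ times, starting from $p_i$. For fixed $n$ and small $h$ all the nodes visited are interior. The last one, $q$, satisfies $r\le2nh$ and $r\sin\theta\ge cnh$. As $\sin\nu\theta\ge\nu\sin\theta$ on $[0,\pi]$, we get $s_i(q)\ge c(nh)^\nu$, with $c$ independent of $n$.

By \eqref{low} we can fix $n$ so that $(R_hs_i)(q)\ge h^\nu$. Then \eqref{green2} gives $\|g_q\|\ge ch^\nu$. Since $g_{p_i}\ge c^ng_q\ge0$, also $\|g_{p_i}\|\ge ch^\nu$. Applying \eqref{green2} at $p_i$ proves \eqref{green}.

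\step4 Since $(g_{p_i},A_h\phi)_h=\phi(p_i)$, the complement of $A_hW_h$ is spanned by the functions $\hat g_i=g_{p_i}/\kappa_i$. By \eqref{point}, $\|\nabla g_{p_i}\|^2=g_{p_i}(p_i)\le C\|\nabla g_{p_i}\|$. Together with \eqref{green} this gives
\[
\|\hat g_i-\psi_i\|+h\|\nabla\hat g_i\|\le Ch^\beta.
\]
By \eqref{lump} it follows that $|(Q_hF,\hat g_i)_h-(F,\psi_i)|\le Ch^\beta\|F\|$. Likewise the Gram matrix $(\hat g_i,\hat g_k)_h$ is within $Ch^\beta$ of the invertible matrix $(\psi_i,\psi_k)$. Hence $\|N_h-N\|\le Ch^\beta$, and \eqref{ritz} and \eqref{inv} finish the proof.
\end{proof}

\begin{remark}
For a static load $F$, the exact and discrete values of $v$ are $PGF$ and $P_hG_hF$. Thus pinning also removes the static paradox. No subspaces $W_h\subset V_h$ of codimension less than $J$ can do so. Indeed, convergence for all $F$ would force $N_h\to N$ strongly, which is impossible if $\operatorname{rank}N_h<J$.
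\end{remark}

\section{\textbf{Implementation and Convergence of the Controllers}}

We discretize \eqref{recipe} so that the terminal condition holds exactly.\medskip

\noindent\textbf{Algorithm 1.} Let $m\ge2$ and $f_j=\frac{m^2}{m^2-1}f_T(t_j)$.
\begin{enumerate}
\item Solve \eqref{scheme} without control, obtaining $\bar\omega^j,\bar v^j,\bar w^j$.
\item For $j=1,\dots,m$, let $u_h=u^j$ on $(t_{j-1},t_j)$, where
\[
u^j=-\rho f_j\bar v^{j-1}-(f_j+f_{j-1})\bar w^{j-1}-\frac{f_j-f_{j-1}}\tau\,\bar\omega^{j-1}.
\]
\end{enumerate}

\begin{theorem}\label{thm:conv}
Let $0<T\le1$, $m\ge2$ and $Y_0\in X$. For both the standard and the pinned schemes, Algorithm 1 gives $Y^m=0$ and $\|u_h\|_T\le CT^{-3/2}\|Y_0\|$. Moreover:
\begin{enumerate}
\item[(a)] For the standard schemes, $\|u_h-\tilde u_T\|_T\le CT^{-3/2}(h+1/m)\|Y_0\|$.
\item[(b)] For the pinned schemes, under \textup{(P1)} or \textup{(P2)},
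\[
\|u_h-u_T\|_T\le CT^{-3/2}(h^\beta+1/m)\|Y_0\|.
\]
The plate driven by $u_h$ satisfies $\|Y(T)\|\le CT^{-1}(h^\beta+1/m)\|Y_0\|$.
\item[(c)] Fix $T$. For each $Y_0$ outside a proper closed subspace of $X$, the distance from $u_T$ to $L^2(0,T;V_h)$ is at least $c(T,Y_0)h^\beta$ for small $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
\step1 We have $f_0=f_m=0$ and $\tau\sum_jf_j=1$. Put $\chi_j=1-\tau\sum_{k\le j}f_k$ and $\bar\omega^{-1}=\bar\omega^0-\tau\bar w^0$, and define
\[
\omega^j=\chi_j\bar\omega^j,\qquad w^j=\chi_j\bar w^j-f_j\bar\omega^{j-1}.
\]
Then $\omega^j-\omega^{j-1}=\tau w^j$ and
\[
w^j-w^{j-1}=\chi_j(\bar w^j-\bar w^{j-1})-\tau(f_j+f_{j-1})\bar w^{j-1}-(f_j-f_{j-1})\bar\omega^{j-1}.
\]
So these functions solve \eqref{scheme} with the control $u^j$. They have the right initial values and vanish at $j=m$. The uncontrolled scheme is stable, whence $\|u^j\|\le CT^{-2}\|Y_0\|$ and the bound on $\|u_h\|_T$.

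\step2 We prove (b). The proof of (a) is the same, with the split system in place of the plate and $h$ in place of $h^\beta$. Put $\cR(z)=(z-\cA)^{-1}\Pi$ and $\cR_h(z)=(z-\cA_h)^{-1}\Pi_h$. The resolvent identity gives
\[
\cR_h(z)-\cR(z)=(I-z\cR_h(z))(\cT-\cT_h)(I-z\cR(z)).
\]
By Theorem \ref{thm:pin}, this is $O(h^\beta)$ throughout the sector of Lemma \ref{lem:an}. Integrate it against $e^{zt}$ and $e^{zt}/z$ along the boundary of that sector, passing around the origin on $|z|=1/t$. We obtain
\[
t\,\|S_h(t)\Pi_h-S(t)\Pi\|+\Big\|\int_0^t\big(S_h(s)\Pi_h-S(s)\Pi\big)ds\Big\|\le Ch^\beta.
\]

Let $B=(I-\tau\cA_h)^{-1}$. The backward Euler estimates for sectorial operators \cite[Chapter 9]{Th} state that
\[
\|B^j-S_h(t_j)\|\le C/j,\qquad\|(B^j-S_h(t_j))\cA_h^{-1}\|\le C\tau,
\]
where $C$ depends only on the constants in Lemma \ref{lem:an}. The displacement is the second component of $\cT\bar Y$ (or of its discrete counterpart), and $\bar\omega(t)=\omega_0+\int_0^t\bar w$. Put $\varepsilon=h^\beta+\tau$. For $t>0$ and $|t-t_j|\le2\tau$ we conclude that
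\begin{equation}\label{err}
\|B^j\Pi_h-S(t)\Pi\|\le C\min(1,\varepsilon/t),\qquad\|\bar\omega^j-\bar\omega(t)\|\le C\varepsilon\|Y_0\|.
\end{equation}
For $t\le4\tau$ the first bound is just stability. For $t>4\tau$ we have also used $\|S'(t)\|\le C/t$.

On $(t_{j-1},t_j)$, both $f_j$ and $f_{j-1}$ are within $C/(mT)$ of $f_T$, and their difference quotient is within $C/(mT^2)$ of $f_T'$. Also $f_T(t)\le6t/T^2$, which cancels the factor $1/t$ in \eqref{err}, and $|f_T'|\le6/T^2$. Since $\tau\le1/m$,
\[
\|u_h(t)-u_T(t)\|\le CT^{-2}(h^\beta+1/m)\|Y_0\|.
\]
Integration and Duhamel's formula give (b).

\step3 Choose $i$ with $\nu_i=1-\beta$, and suppose that $\gamma_i(T/2)\ne0$ in \eqref{gamma}. This excludes a proper closed subspace of data. By \eqref{recipe} and \eqref{dual}, for $t$ near $T/2$ the function
\[
u_T(t)+\rho\pi^{-1}f_T(t)\gamma_i(t)\,r^{-\nu_i}\sin\nu_i\theta
\]
is bounded in $H^1$ near $O_i$. On a triangle $K$ with vertex $O_i$ it is thus within $Ch$ of a constant in $L^2(K)$. On the other hand, $K$ contains a sector with vertex $O_i$, radius $ch$ and opening at least $c$. Scaling along its rays shows that $r^{-\nu_i}\sin\nu_i\theta$ has $L^2(K)$ distance at least $ch^\beta$ from the affine functions. This proves (c).
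\end{proof}

\begin{remark}
The algorithms of \cite{GGZ} use the control $-f_T(t_j)(\rho\bar v^j+\bar w^j+\bar w^{j+1})-f_T'(t_j)\bar\omega^j$ at step $j$. Step 2 applies to it without change. So, with initial state $\Pi_hY_0$, those controllers also satisfy (a), and Theorem \ref{thm:fail} describes their limit.
\end{remark}

\section{\textbf{Localized and Minimal Norm Controls}}

Let $\cO\subset\Omega$ be a set of positive measure. Constants may now depend on $\cO$.

\begin{theorem}\label{thm:loc}
For $0<T\le1$, every $Y_0\in X$ can be steered to zero in the plate by a control that vanishes outside $\cO$ and satisfies $\|u\|_T\le e^{C/T}\|Y_0\|$. The same holds for the split system with $Y_0\in\cH$.
\end{theorem}

We follow the strategy of \cite{AEWZ,EMZ}, which combines analytic propagation of smallness with an iteration in time, and we use an auxiliary elliptic variable as in \cite{Lin}. The new point is to propagate smallness into the vertices, where $\Delta\omega$ is unbounded. Put $\mathcal V=D(A)+\cN$. This space is complete for the norm $\|y\|+\|\Delta y\|$.

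\begin{lemma}\label{lem:small}
There are $C>0$ and $\vartheta\in(0,1)$ with the following property. If $y_k=\Delta^ky\in\mathcal V$ and $\|y_k\|\le(2k)!$ for all $k\ge0$, then $\|y\|\le C\|y\|_{L^2(\cO)}^\vartheta$.
\end{lemma}

\begin{proof}
We may take $y$ real. Put $d=\|y\|_{L^2(\cO)}\le1$. Call a quantity \emph{small} if it is at most $Cd^\vartheta$ for some $C,\vartheta>0$ independent of $y$. Let $\Omega_\delta$ be $\Omega$ with the discs of radius $\delta$ about all its vertices removed. Fix $r_0\le\min(1/8,\sqrt\beta/4)$ such that the discs of radius $4r_0$ are disjoint and meet $\Omega$ in sectors, and $|\cO\cap\Omega_{r_0}|>0$.

\step1 \emph{Away from the vertices.} The series
\[
U(x,\sigma)=\sum_{k\ge0}\frac{\sigma^{2k}}{(2k)!}\,y_k(x)
\]
converges in $\mathcal V$ for complex $|\sigma|<1$, and $U_{\sigma\sigma}=\Delta U$. Thus $U(x,i\sigma)$ is harmonic on $\Omega\times(-\frac12,\frac12)$, with bounded $L^2$ norm. It extends across the open lateral faces by odd reflection. Hence $y=U(\cdot,0)$ has a uniformly bounded holomorphic extension to a fixed complex neighborhood of $\overline{\Omega}_{r_0/4}$.

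We use the following result \cite{AEWZ,Ve}. If $|\partial^{\mathbf k}y|\le C_0^{|\mathbf k|+1}|\mathbf k|!$ for all $\mathbf k$ on a ball $B_{2\delta}$, and $E\subset B_\delta$ has positive measure, then $\sup_{B_\delta}|y|\le C\|y\|_{L^1(E)}^\vartheta$, with $C,\vartheta>0$ depending only on $C_0$, $\delta$ and $|E|$.

Along a chain of balls this shows that $y$ is uniformly small near $\overline\Omega_{r_0/4}$. The two-constants theorem in each variable and Cauchy's estimates then give
\[
\|y_k\|_{L^2(\Omega_{r_0/4})}\le(2k)!\min(1,C^{k+1}d^\vartheta)\le(2k)!\,2^{k+1}d^{\vartheta\kappa},
\]
where $\kappa\in(0,1]$ is chosen with $C^\kappa\le2$. So $U$ and $\Delta U$ are small in $L^2(\Omega_{r_0/4})$, uniformly for $|\sigma|\le1/2$. By Caccioppoli's inequality, $U$ is small in $H^1(\Omega_{r_0/2})$.

\step2 \emph{The regular angular modes.} Place the origin at a vertex. If it is reentrant, with exponent $\nu$, let $\Theta$ remove the term $\sin\nu\theta$ from the angular sine expansion. If it is convex, let $\Theta=I$. Take a radial cutoff $\zeta$, equal to $1$ for $r\le r_0/2$ and supported in $r<r_0$. Put $Z=\zeta\Theta U$ for real $|\sigma|\le1/2$.

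The projection $\Theta$ preserves $H_0^1$ of the sector, commutes with $\Delta$, and annihilates $r^{-\nu}\sin\nu\theta$. By \eqref{dual}, $Z\in D(A)$. At a reentrant vertex the first mode of $Z$ vanishes, while functions in $V$ are $o(r^\nu)$. So $Z$ has no singular part in \eqref{dec}, and in both cases $Z$ is a smooth function of $\sigma$ with values in $V$. By Step 1, $F=Z_{\sigma\sigma}-\Delta Z$ is small in $L^2$.

Let $e^2=\|Z_\sigma\|^2+\|\nabla Z\|^2$, so that $|e'|\le\|F\|$. The field $x$ is tangent to both sides, so the Rellich--Morawetz identity has no boundary terms:
\[
\frac d{d\sigma}\big(Z_\sigma,\,x\cdot\nabla Z+\tfrac12Z\big)=-\tfrac12e^2+\big(F,\,x\cdot\nabla Z+\tfrac12Z\big).
\]
Also $\|x\cdot\nabla Z+\frac12Z\|^2=\|x\cdot\nabla Z\|^2-\frac34\|Z\|^2\le r_0^2\|\nabla Z\|^2$. Let $e_*$ and $F_*$ be the maxima of $e$ and $\|F\|$. Integrating over $|\sigma|\le1/2$, we find
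\[
(e_*-F_*)_+^2\le2r_0e_*(e_*+F_*).
\]
Since $2r_0\le1/4$, this implies $e_*\le CF_*$. Hence $\Theta y$ is small in $L^2(r<r_0/2)$.

\step3 \emph{The singular mode.} At a reentrant vertex let $\xi_k(r)=\int y_k\sin\nu\theta\,d\theta$ for $0<r<r_0$. Then $\mathcal L\xi_k=\xi_{k+1}$, where $\mathcal L=\partial_r^2+r^{-1}\partial_r-\nu^2r^{-2}$. A right inverse of $\mathcal L$ is
\[
\cK\xi(r)=\frac1{2\nu}\int_0^r\big((r/s)^\nu-(s/r)^\nu\big)\xi(s)\,s\,ds.
\]
Its kernel is nonnegative, and $|\cK\xi(r)|\le Cr\|\xi\|_{L^2(s\,ds)}$ because $\nu<1$. Therefore
\[
\xi_k=a_kr^\nu+b_kr^{-\nu}+\cK\xi_{k+1},\qquad|a_k|+|b_k|\le C(2k+2)!.
\]
For $\mu\ge-\nu$ we have
\[
\cK^kr^\mu=\frac{r^{\mu+2k}}{\prod_{j=1}^k((\mu+2j)^2-\nu^2)}\le\frac{r^{\mu+2k}}{(4\beta)^k\,k!^2}.
\]
Iterate the formula for $\xi_k$, and recall that $(2k)!\le4^kk!^2$ and $4r_0\le\sqrt\beta$. The remainder $|\cK^k\xi_k|\le C(2k)!\,\cK^{k-1}r$ tends to zero, and we obtain
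\[
\xi_0(r)=r^\nu\Phi_+(r)+r^{-\nu}\Phi_-(r),
\]
with $\Phi_\pm$ holomorphic and bounded by $C$ in the complex disc $|r|<2r_0$.

The function $\Xi(s)=e^{\nu s}\Phi_+(e^s)+e^{-\nu s}\Phi_-(e^s)$ is holomorphic and bounded in the strip $\log(r_0/4)<\operatorname{Re}s<\log(2r_0)$. By Step 1 it is small on the real interval $(\log(r_0/2),\log r_0)$. By the two-constants theorem it is small on $\log r_0+i[0,4\pi]$. Now
\[
\Xi(s+2\pi i)=e^{2\pi i\nu}e^{\nu s}\Phi_+(e^s)+e^{-2\pi i\nu}e^{-\nu s}\Phi_-(e^s),
\]
and $\sin2\pi\nu\ne0$. So we can solve for $\Phi_\pm$ in terms of $\Xi(s)$ and $\Xi(s+2\pi i)$. Both are then small on $|r|=r_0$, and by the maximum principle inside. Since $r^{\pm\nu}\in L^2(r\,dr)$, the mode $\xi_0$ is small in that space. The three steps together show that $\|y\|$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
By duality and the form of the adjoint semigroup, it suffices to show that uncontrolled solutions $Y=[v,w]$ of either system satisfy
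\begin{equation}\label{obs}
\|Y(T)\|\le e^{C/T}D,\qquad D=\|w\|_{L^2(\cO\times(0,T))}.
\end{equation}
For $t>0$ the components of $\partial_t^kY$ lie in $\mathcal V$, by \eqref{inv}. Moreover $\Delta^kY=(-M)^{-k}\partial_t^kY$. Analyticity gives
\[
\|\Delta^kw(t)\|\le k!\,(C/t)^k\|Y_0\|\le(2k)!\,e^{C/t}\|Y_0\|.
\]
By Lemma \ref{lem:small}, $\|w(t)\|\le e^{C/t}\|Y_0\|^{1-\vartheta}\|w(t)\|_{L^2(\cO)}^\vartheta$ for $t\le1$.

From $Y=\cA^{-1}Y'$ and \eqref{inv} we have $\|Y\|\le C(\|w\|+\|w'\|)$. In the norm $|\cdot|$ of $L^2(t/2,t;L^2)$ we use the interpolation inequality $|w'|\le C(|w|^{1/2}|w''|^{1/2}+t^{-1}|w|)$, together with $\|w''(s)\|\le Cs^{-2}\|Y_0\|$. Since $\|Y\|$ is nonincreasing, we obtain, after halving $\vartheta$,
\[
\|Y(t)\|\le e^{C/t}\|Y_0\|^{1-\vartheta}\|w\|^\vartheta_{L^2(\cO\times(0,t))}.
\]
Fix $b\in(1-\vartheta,1)$ and apply this on $(b^{k+1}T,b^kT)$:
\[
\|Y(b^kT)\|\le e^{Cb^{-k}/T}\|Y(b^{k+1}T)\|^{1-\vartheta}D^\vartheta.
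\]
The series $\sum_k((1-\vartheta)/b)^k$ converges, so iteration gives \eqref{obs}.
\end{proof}

We finally approximate the minimal norm control by the usual penalization \cite{Bo}, using the exact inner product in \eqref{scheme}. For $u\in L^2(\cO\times(0,T))$, let $Y^m(u)$ be the terminal state when $u^j$ is the mean of $u$ over $(t_{j-1},t_j)$. The case $\cO=\Omega$ is allowed.

\begin{theorem}\label{thm:hum}
Fix $T\in(0,1]$ and $Y_0\in X$. With $\varepsilon=h^\beta+\tau$, let $u_h^*$ minimize
\[
\|u\|_T^2+\varepsilon^{-1/2}\|Y^m(u)\|^2\qquad\text{over }L^2(\cO\times(0,T)).
\]
As $h,\tau\to0$, the following hold.
\begin{enumerate}
\item[(a)] For the pinned FEM scheme, under \textup{(P1)} or \textup{(P2)}, $u_h^*$ converges strongly to the minimal norm null control $u^*$ of the plate from $\cO$.
\item[(b)] For the standard FEM scheme, $u_h^*$ converges strongly to the corresponding control $\tilde u^*$ of the split system. For every $Y_0$ outside a proper closed subspace of $X$, $\tilde u^*$ does not steer the plate to zero.
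\end{enumerate}
\end{theorem}

\begin{proof}
\step1 Let $Y(T;u)$ be the terminal state of the plate. Duhamel's formula and \eqref{err} give
\[
\|Y^m(u)-Y(T;u)\|\le C_T\sqrt\varepsilon\,(\|Y_0\|+\|u\|_T).
\]
Comparison with $u^*$ yields
\[
\|u_h^*\|_T^2+\varepsilon^{-1/2}\|Y^m(u_h^*)\|^2\le\|u^*\|_T^2+O(\sqrt\varepsilon).
\]
So every weak limit point of $u_h^*$ is a null control of norm at most $\|u^*\|_T$, and hence equals $u^*$. The norms converge as well, which proves (a). The convergence in (b) is proved in the same way.

\step2 The control $\tilde u^*$ is a bounded linear function of $Y_0$, so the data for which it stops the plate form a closed subspace. Suppose that this subspace is $X$. Compare $\tilde u^*$ with a control that acts only after time $T/2$. By Theorem \ref{thm:loc},
\[
\|S(T)Y_0\|\le\|\tilde u^*\|_T\le C_T\|\tilde S(T/2)Y_0\|\qquad\forall Y_0\in X.
\]
Douglas' range inclusion lemma gives $\operatorname{Ran}S(T)^*\subset\Pi\operatorname{Ran}\tilde S(T/2)^*$. The second components of the latter space lie in $D(A^2)$. Hence every uncontrolled solution of the plate has $\bar v'(T)=A\bar w(T)\in D(A)$. Applying this to the datum $\cA^{-1}Y_0$ shows that $\gamma_i(T)=0$ for every $Y_0$. This contradicts the statement following \eqref{gamma}.
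\end{proof}

\section{\textbf{Conclusion}}

On a nonconvex polygon, convergence of the discrete controllers and the bound $T^{-3/2}$ do not show that the plate is being controlled. The standard FEM and FDM schemes have both properties and share the same wrong limit. Pinning one node per reentrant corner corrects both. The resulting rate $h^\beta$ is slow, but on quasi-uniform meshes it is imposed by the singularity of $u_T$ itself. We have not analyzed graded meshes. For localized controls we have proved convergence, without a rate and without an exact discrete terminal condition.

\section{\textbf{A Test Problem}}

We report no computations, but the theorems determine the outcome of a simple test. Let $\Omega=(0,\pi)^2\setminus[\pi/2,\pi)^2$, so that $\nu_1=2/3$ and $\beta=1/3$.

The datum of \cite{GGZ}, namely $\omega_0=0$ and $\omega_1=\frac32\sin2x\sin2y$, is built from a smooth eigenfunction of this domain as well. It lies in $\mathcal Z$, so repeating that experiment on $\Omega$ would not reveal the failure.

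Take instead $\omega_0=0$ and $\omega_1=\sin^22x\,\sin^22y$, with any $\rho>0$ and $T\le1$. By Theorems \ref{thm:fail}(b) and \ref{thm:conv}(a), the energy that the standard controllers leave in the plate tends to a positive limit as $h\to0$ and $m\to\infty$. Now use the grid of spacing $\ell=\pi/(2n)$ and pin the single node $(\pi/2-\ell,\pi/2-\ell)$. By Theorem \ref{thm:conv}(b), the FDM controller then leaves the plate in a state of norm $O(\ell^{1/3}+1/m)$.

\end{document}
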